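# Sharp Rates of Consistency for Constrained Maximum Likelihood Estimators of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood estimators over hypo-closed classes of upper semicontinuous densities on $\mathbb R^d$ are strongly consistent under the integrability conditions of Royset and Wets. For iid samples, we strengthen this to a finite-sample oracle inequality with leading constant one, valid under arbitrary constraints and misspecification. The loss is a truncated Kullback–Leibler divergence, evaluated at a capped and gridded version of the estimator, and the remainder vanishes under the same integrability conditions. Its two main terms are a modulus, which measures the volume gained by enlarging hypographs, and a missing-mass functional of the actual density. When the modulus is finite, the inequality applies to the estimator itself. For $d\ge3$, fix a concave bound on the modulus and any actual density that obeys it and has a finite moment of positive order. We identify the almost sure Hellinger rate: it holds for every correctly specified class obeying a multiple of the bound, and one such class attains it along a subsequence. At the uniform density and under a linear bound, the worst-case excess risk has exact order $n^{-1/2}$ for $d=1$, $n^{-1/2}(\log n)^{3/4}$ for $d=2$, and $(n^{-1}\log n)^{1/d}$ for $d\ge3$.

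**Keywords:** constrained maximum likelihood, hypo-convergence, rate of convergence, oracle inequality, misspecification, missing mass.

## 1 Introduction

Knowledge about the shape, modes or moments of a density is naturally expressed by restricting the class over which the likelihood is maximized. Royset and Wets [14] showed that almost any combination of such restrictions is admissible. If the class is closed under hypo-convergence and the log-likelihood satisfies integrability conditions of Wald's type [20], then almost surely every cluster point of the estimators maximizes the expected log-likelihood. Their Theorem 3.4 treats fixed constraints and their Theorem 3.6 treats converging ones. Both rest on compactness and give no bound for a finite sample. In this article we supply such a bound under the same hypotheses and show that it is sharp.

The framework was extended to M-estimators in [15]. Rates within it have been derived from covering numbers of spaces of semicontinuous functions [13], the stronger ones for losses that are Hölder continuous in the hypo-distance. The log-likelihood is in general neither continuous nor bounded. Recent rates for nonsmooth sample average approximations pass through uniform convergence [11], which can fail here.

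The statistical literature bounds the error of maximum likelihood by bracketing entropy [2, 21, 22]. Kaji [8] recently weakened the conditions on likelihood ratios in that theory, but kept a bracketing integral, which diverges for rough classes. Entropy bounds can be attained in the worst case [2], and they can be improved for classes with structured level sets [6, 9]. We know of no earlier result that covers arbitrary constraints and is sharp at each actual density.

Two quantities govern our bound. The first is the modulus
$$\omega_F(r)=\sup_{f\in F}\int\Big(\sup_{\|z-x\|\le r}f(z)-f(x)\Big)dx,$$
a one-sided version of the averaged modulus in [16]. It measures the roughness of the class $F$. The second, $\Phi$, depends only on the actual density $f^0$. For $d\ge3$,
$$\Phi(t)=\int_t^\infty m(s)\frac{ds}s,\qquad m(t)=\int f^0e^{-tf^0}.$$
Here $m(nr^d)$ approximates the probability of the grid cells of side $r$ that a sample of size $n$ misses.

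In summary, a maximum likelihood estimator $\hat f^n$ over any class $F$ of upper semicontinuous densities satisfies, for all $n$, $r>0$ and $\theta\in(0,1)$,
$$E\,K_\theta(\hat f^n)\le\inf_{g\in F}K(g)+\frac{\omega_F(2r)}\theta+C\,\Phi(c\theta^2nr^d).$$
In this inequality $K$ is the Kullback–Leibler divergence from $f^0$, $K_\theta$ is its truncation at likelihood ratio $\theta$, and $c,C$ depend only on $d$. Theorem 3.5 also permits penalties, tolerances, varying constraints and unbounded classes, and it has a version that is uniform in the sample size. Its remainder vanishes whenever the results of [14] for densities apply. Theorems 3.8 and 3.9 establish the exact rates stated in the abstract.

The proof slices hypographs horizontally and controls the sampling noise on each slice by its perimeter. Several ingredients are borrowed. The truncation is that of Wong and Shen [21], and reductions to level sets appear in [6, 9]. Noise is compared with total variation on grids in [7], and coarse graining of lattice sets is familiar from the random field Ising model [5]. The logarithmic exponents are those of optimal matching [10, 18, 19]. For $d=2$ we cite estimates from [4] and [12, 17]. Our lower bound for $d\ge3$ uses densities that avoid the gaps in the sample, in the spirit of [2].

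The results have limits. We bound divergences, and obtain rates in the hypo-distance only for Lipschitz classes. Sharpness at every density is proved only for $d\ge3$. It concerns the worst class with a given modulus, so a particular class may do better.

Section 2 introduces the modulus and the estimators. Section 3 contains a finite-sample law of large numbers and the main results. Section 4 gives examples, and auxiliary proofs are in the appendix.

## 2 Framework

Let $X^1,X^2,\dots$ be independent with law $P$ and Borel density $f^0$ on $\mathbb R^d$. We write $P_n$ for the empirical measure and $Ph=\int h\,dP$. Unlabelled integrals are Lebesgue integrals, and $\|\cdot\|$ is the sup-norm. The positive constants $c,C$ depend only on $d$ and may change between occurrences. Constants implicit in $O(\cdot)$ and $\asymp$ may depend on anything that is held fixed. Expectations of nonmeasurable quantities are outer expectations.

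### 2.1 Enlargement of Hypographs

Let $\mathcal F$ be the set of upper semicontinuous (usc) functions $f:\mathbb R^d\to[0,\infty]$. Functions on a closed subset are extended by zero. Hypo-convergence $f^k\to f$ means that

- (a) $\limsup f^k(x^k)\le f(x)$ whenever $x^k\to x$, and
- (b) for every $x$ there are $x^k\to x$ with $f^k(x^k)\to f(x)$.

It is metrized by the hypo-distance, under which $\mathcal F$ is compact [14, Proposition 2.1]. We write $\operatorname{OutLim}F^n$ for the set of cluster points of sequences $f^n\in F^n$.

For $r>0$ and $M\in[1,\infty)$, set
$$f^{[r]}(x)=\max_{\|z-x\|\le r}f(z),\qquad f_M=\min\{f,M\}\,1_{[-M,M]^d},\qquad f_\infty=f.$$
We abbreviate $(f_M)^{[r]}$ to $f_M^{[r]}$. The *modulus* of an integrable $f$ is $\omega_f(r)=\int(f^{[r]}-f)$. For $F\subset\mathcal F$, let
$$\omega_F(r,M)=\sup_{f\in F}\Big(\int f_M^{[r]}-1\Big)^+.$$
If $F$ consists of densities, then $\omega_F(r,\infty)=\omega_F(r):=\sup_{f\in F}\omega_f(r)$.

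A *gauge* is a continuous, strictly increasing, concave function $w$ on $[0,1]$ with $w(0)=0$. We denote by $\mathcal D(w)$ the set of densities $f\in\mathcal F$ with $\omega_f\le w$ on $(0,1)$. They satisfy $\sup f\le1+w(1)$, because $f^{[1/2]}\ge f(x)$ on the unit cube centered at $x$.

**2.1 Proposition** (modulus and compactness)

*(i) If $f^k\to f$ and $M<\infty$, then $\limsup_k(f^k_M)^{[s]}\le f_M^{[s]}$ pointwise for each $s>0$. Also, $f_M^{[s]}\downarrow f_M$ as $s\downarrow0$.*

*(ii) If $\operatorname{OutLim}F^n$ consists of densities, $M<\infty$ and $r_n\to0$, then $\omega_{F^n}(r_n,M)\to0$.*

*(iii) If $f^k\in\mathcal D(w)$ have a common integrable majorant and $f^k\to f$, then $f\in\mathcal D(w)$ and $\int|f^k-f|\to0$.*

The proof is in the appendix. By (ii), a vanishing modulus is already implicit in the assumption that a class of densities is closed.

Given $r$, the *cells* are the cubes $I_i=r(i+[0,1)^d)$, $i\in\mathbb Z^d$. Let $\bar f$ be the function equal on each cell to the supremum of $f$ over that cell. Then $f\le\bar f\le f^{[r]}$.

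### 2.2 Estimators

Given $F^n\subset\mathcal F$, a penalty $\pi^n:F^n\to[0,\infty)$ and a tolerance $\varepsilon^n\ge0$, we consider
$$\hat f^n\in\varepsilon^n\text{-}\operatorname{argmin}_{f\in F^n}\{-P_n\log f+\pi^n(f)\}.\tag{1}$$
We speak of an *ML estimator* when $\pi^n=0$ and $\varepsilon^n=0$.

Let $K(f)=P\log(f^0/f)$ and $H^2(f)=\int(\sqrt f-\sqrt{f^0})^2$. An estimator may vanish on a set of positive probability, and then $K(\hat f^n)=\infty$. For $\theta\in(0,1)$ and integrable $f\ge0$, we therefore use
$$K_\theta(f)=P\log\frac{f^0}{\max\{f,\theta f^0\}}+\int f-1=-\log\theta-P\log^+\frac f{\theta f^0}+\int f-1.$$
For a density $f$, $K_\theta(f)\uparrow K(f)$ as $\theta\downarrow0$, and $K_\theta(f)=K(f)$ if $f\ge\theta f^0$.

**2.2 Lemma** (truncated divergence) *Let $0\le f\le g$ be integrable. Then $K_\theta(f)\le K_\theta(g)+(\theta^{-1}-1)\int(g-f)$. If $\theta\le e^{-2}$, then $H^2(f)\le K_\theta(f)$.*

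**Proof.** The first claim holds because $u\mapsto\log^+u$ is 1-Lipschitz. The second follows from $u-1-\log\max\{u,\theta\}\ge(\sqrt u-1)^2$, applied to $u=f/f^0$. For $u\ge\theta$, this is $\log u\le2(\sqrt u-1)$. For $u<\theta$, the left side is at least $u+1$. □

The actual density enters our bounds as follows. Let $\beta=2/3$ if $d=2$ and $\beta=1$ if $d\ge3$. Define
$$\psi(\lambda)=\begin{cases}(1+\lambda)^{-1}&d=1\\ \exp(-\lambda^\beta)&d\ge2,\end{cases}\qquad\varphi(\lambda)=\int_\lambda^\infty\psi(s)\frac{ds}s,\qquad\Phi_B(t)=P\big[1_B\,\varphi(tf^0)\big]$$
for Borel sets $B$, and let $\Phi=\Phi_{\mathbb R^d}$. For $d\ge3$, this agrees with the formula in Section 1. Since $\psi(s)\le1/s$,
$$\Phi_B(t)\le\operatorname{vol}(B\cap\{f^0>0\})/t.\tag{2}$$

## 3 Rates of Consistency

We first bound the sampling noise on unions of cells and then integrate over the levels of a function. We use standard symmetrization and concentration inequalities, which can be found in [3].

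### 3.1 Lattice Estimates

For finite $A\subset\mathbb Z^d$, let $\operatorname{per}A$ be the number of nearest-neighbor edges with exactly one end in $A$. Write $\xi(A)=\sum_{i\in A}\xi_i$. Suprema over $A$ range over finite sets, including $\emptyset$. The two lemmas below are proved in the appendix.

**3.1 Lemma** (bound along lines) *Let $\xi_i$, $i\in\mathbb Z^d$, be independent, centered and square integrable, with all but finitely many equal to zero. For $b>0$,*
$$E\sup_A\{\xi(A)-b\operatorname{per}A\}\le\frac1{2b}\sum_iE\xi_i^2.$$

**3.2 Lemma** (blocks) *Let $d\ge2$, and tile $\mathbb Z^d$ by cubic blocks $J$ of side $\ell\ge3$.*

*(i) Given finite $A$, let $A^*$ be the union of the blocks that $A$ more than half fills, and let $A_J=(A\triangle A^*)\cap J$. Then*
$$\operatorname{per}A^*+\sum_J\operatorname{per}A_J\le(8d+7)\operatorname{per}A.$$

*(ii) For independent standard normal variables $Y_i$,*
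$$E\max_{\emptyset\ne A\subset J}\frac{|Y(A)|}{\operatorname{per}A}\le C(\log\ell)^{1/(2\beta)}.$$

Let $[A]=\bigcup_{i\in A}I_i$. The next bound is proportional to the probability of the region considered, whatever its volume or shape. This is what makes it possible to treat arbitrary $f^0$.

**3.3 Proposition** (noise and perimeter) *Suppose that $f^0\le y$ on a Borel set $D$, where $y>0$, and let $\kappa\in(0,1]$. Then*
$$E\sup_A\big\{(P_n-P)(D\cap[A])-\kappa yr^d\operatorname{per}A\big\}\le C\,P(D)\,\psi(c\kappa^2nr^dy).$$

**Proof.** Put $\Lambda=nr^dy$, $a=\kappa\Lambda$ and $\lambda=\kappa^2\Lambda$, so that $a=\sqrt{\lambda\Lambda}\ge\lambda$. Let $N_i$ be the number of observations in $D\cap I_i$. Then $EN_i\le\Lambda$ and $\mu:=\sum_iEN_i=nP(D)$. We must show that
$$Z:=\sup_A\{N(A)-EN(A)-a\operatorname{per}A\}$$
satisfies $EZ\le C\mu\psi(c\lambda)$. Since $Z\le\sum_iN_i$, we may assume that $\lambda$ exceeds a large constant depending on $d$.

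Symmetrize, and then replace the random signs by normal multipliers using Jensen's inequality. These steps multiply the noise by $2\sqrt{\pi/2}<3$. Hence, with standard normal $Y_i$ independent of each other and of the sample,
$$EZ\le E\sup_A\Big\{\sum_{i\in A}3\sqrt{N_i}\,Y_i-a\operatorname{per}A\Big\}.\tag{3}$$
For $d=1$, Lemma 3.1, applied conditionally on the sample, gives $EZ\le9\mu/(2\lambda)$, which suffices.

Let $d\ge2$. If $N_i$ is binomial with parameters $(n,p)$ and $N'$ is binomial with parameters $(n-1,p)$, then
$$E[N_i1\{N_i>4\Lambda\}]=EN_i\cdot\Pr(N'+1>4\Lambda)\le EN_i\cdot e^{(e-1)\Lambda+1-4\Lambda}\le EN_i\cdot e^{-\Lambda}.$$
At a cost of $3\mu e^{-\Lambda}$, we may therefore replace the summands in (3) by $\xi_i=3\sqrt{N_i}\,Y_i1\{N_i\le4\Lambda\}$. From now on we condition on the sample.

Set $b=a/(8d+7)$ and $\ell=\lceil\exp(c_1\lambda^\beta)\rceil$, with $c_1$ chosen below. For $\lambda$ large, we have $b\ge1$, $\ell\ge3$ and $\log\ell\le2c_1\lambda^\beta$. Let $W_J=\max_{\emptyset\ne A\subset J}|\xi(A)|/\operatorname{per}A$. By Lemma 3.2(i), and because $\operatorname{per}A_J\le2d\ell^d$,
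$$\xi(A)-a\operatorname{per}A\le\big[\xi(A^*)-b\operatorname{per}A^*\big]+2d\ell^d\sum_J(W_J-b)^+.\tag{4}$$
Apply Lemma 3.1 on the lattice of blocks, with $b\ell^{d-1}$ in place of $b$. The expected supremum of the bracket in (4) is then at most $9\sum_iN_i/(2\ell)$.

The contraction principle and Lemma 3.2(ii) give
$$EW_J\le C\sqrt\Lambda\,(2c_1\lambda^\beta)^{1/(2\beta)}\le b/2$$
if $c_1$ is small. Since $d\ge2$, the size of $A$ is at most the product of the sizes of its projections along two axes, so $|A|\le(\operatorname{per}A)^2$. Thus $W_J$ is a $\sqrt{v_J}$-Lipschitz function of $Y$, where $v_J=9\min\{4\Lambda,N(J)\}$. If $N(J)=0$, then $W_J=0$. Otherwise, Gaussian concentration yields
$$E(W_J-b)^+\le\int_{b/2}^\infty e^{-s^2/(2v_J)}ds\le\frac{2v_J}b\,e^{-b^2/(8v_J)}\le18\,N(J)\,e^{-c_2\lambda},$$
where $c_2>0$ depends only on $d$. Choose $c_1$ so that also $(2d+1)c_1\le c_2$. The conditional expectation of the supremum of (4) is then at most
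$$C\big(\ell^{-1}+\ell^de^{-c_2\lambda}\big)\sum_iN_i\le Ce^{-c_1\lambda^\beta}\sum_iN_i.$$
Taking expectations completes the proof. □

### 3.2 Law of Large Numbers

The following inequality is a quantitative counterpart of the epigraphical law of large numbers [14, Proposition 3.3]. It involves no class of functions and no assumption on $f^0$.

**3.4 Theorem** (finite-sample law) *Fix $\theta\in(0,1)$, $r>0$ and a Borel set $B$. There are random variables $R_n\in[0,\infty]$ such that almost surely, for all $n$ and all $f\in\mathcal F$ with $\int f^{[2r]}<\infty$,*
$$(P_n-P)\Big[1_B\log^+\frac{\bar f}{\theta f^0}\Big]\le\int\big(f^{[2r]}-\bar f\big)+R_n.\tag{5}$$
*They satisfy $ER_n\le C\Phi_B(c\theta^2nr^d)$ and $\Pr(\sup_{k\ge n}R_k>t)\le ER_n/t$ for $t>0$.*

**Proof.** For $y>0$, let $D_y=B\cap\{\theta f^0\le y\}$ and
$$Z_n(y)=\sup_A\Big\{(P_n-P)(D_y\cap[A])-\frac{yr^d}{2d}\operatorname{per}A\Big\},\qquad R_n=\int_0^\infty Z_n(y)\frac{dy}y.$$
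The supremum is countable and nonnegative, so $R_n$ is well defined.

Given $f$, let $A_y$ index the cells on which $\bar f>y$. This set is finite. Wherever $0<f^0<\infty$,
$$1_B\log^+\frac{\bar f}{\theta f^0}=\int_0^\infty1_{D_y\cap[A_y]}\frac{dy}y.$$
The left side is $P$-integrable, being at most $\bar f/(\theta f^0)$. On any cell adjacent to $[A_y]$ we have $f^{[2r]}>y$, and each cell has $2d$ neighbors. Therefore,
$$r^d\operatorname{per}A_y\le2d\operatorname{vol}\{\bar f\le y<f^{[2r]}\},$$
and consequently
$$(P_n-P)(D_y\cap[A_y])\le y\operatorname{vol}\{\bar f\le y<f^{[2r]}\}+Z_n(y).$$
Integration against $dy/y$ gives (5).

Proposition 3.3, with height $y/\theta$ and $\kappa=\theta/(2d)$, gives $EZ_n(y)\le CP(D_y)\psi(c\theta^2nr^d\,y/\theta)$. By Tonelli's theorem,
$$ER_n\le C\int_Bf^0(x)\int_{f^0(x)}^\infty\psi(c\theta^2nr^ds)\frac{ds}s\,dx=C\Phi_B(c\theta^2nr^d).$$
Finally, each $Z_n(y)$ is a supremum of reverse martingales for the exchangeable filtration. Hence $R_n$ is a reverse submartingale, and Doob's inequality gives the last claim. □

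### 3.3 Main Results: Finite-Sample Bounds

To accommodate poles and mass escaping to infinity, we cap a function and round it up on the grid. Given $r$ and $M$, write $Tf=\overline{f_M}$. Thus $f_M\le Tf\le f_M^{[r]}$.

**3.5 Theorem** (oracle inequality) *Let $F\subset\mathcal F$ have a Borel majorant $G$. Fix $n$, $\theta\in(0,1)$, $r>0$ and $M\in[1,\infty]$. Put $B=\{x:\|x\|\le M,\ G(x)\le M\}$ and*
$$\tau_n=C\Phi_B(c\theta^2nr^d)+P\Big[1_{B^c}\log^+\frac G{\theta f^0}\Big].$$
*Suppose that $\tau_n$ and $\omega_F(2r,M)$ are finite.*

*(i) There are $R'_k\ge0$, with $ER'_n\le\tau_n$ and $\Pr(\sup_{k\ge n}R'_k>t)\le\tau_n/t$ for $t>0$, such that almost surely*
$$K_\theta(Tf)\le P_k\log\frac{f^0}f+\omega_F(2r,M)+R'_k\qquad\text{for all }f\in F\text{ and }k\ge n.$$

*(ii) If $F^n\subset F$, $\pi^n$ and $\varepsilon^n$ are deterministic, then every estimator (1) satisfies*
$$EK_\theta(T\hat f^n)\le\inf_{g\in F^n}\{K(g)+\pi^n(g)\}+\varepsilon^n+\omega_F(2r,M)+\tau_n.$$

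*(iii) If $F$ consists of densities and $M=\infty$, then $\tau_n=C\Phi(c\theta^2nr^d)$. In this case (i) and (ii) hold with $T$ omitted and $\omega_F(2r,M)$ replaced by $\omega_F(2r)/\theta$.*

**Proof.** For $f\in F$ we have $f=f_M\le Tf$ on $B$. Hence,
$$\log\frac f{f^0}\le\log\theta+1_B\log^+\frac{Tf}{\theta f^0}+1_{B^c}\log^+\frac G{\theta f^0}.$$
Let $R'_k=R_k+P_k[1_{B^c}\log^+(G/\theta f^0)]$. This is again a nonnegative reverse submartingale, and $ER'_n\le\tau_n$. Theorem 3.4, applied to $f_M$, gives
$$P_k\log\frac f{f^0}\le\log\theta+P\log^+\frac{Tf}{\theta f^0}+\int\big(f_M^{[2r]}-Tf\big)+R'_k=-K_\theta(Tf)+\int f_M^{[2r]}-1+R'_k.$$
This proves (i).

The finiteness assumptions imply $P\log^+(g/f^0)<\infty$ for all $g\in F$, so $K(g)>-\infty$. For $g\in F^n$, (1) yields
$$P_n\log(f^0/\hat f^n)\le P_n\log(f^0/g)+\pi^n(g)+\varepsilon^n.$$
Inserting this in (i) and taking expectations proves (ii). Part (iii) follows because Lemma 2.2 gives $K_\theta(f)\le K_\theta(\bar f)+(\theta^{-1}-1)\omega_F(r)$. □

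Part (i) holds for all of $F$ at once, so it also covers constraints and penalties chosen from the data. The theorem needs neither the local lower integral bound nor the pointwise convergence assumed in [14, Theorem 3.6].

We next compare hypotheses. For closed $F$, the envelope $G=\sup_{f\in F}f$ is usc. By compactness, the local upper integral bound of [14] is equivalent to $P\log^+G<\infty$.

**3.6 Corollary** (vanishing remainder) *Suppose that $F$ is closed, $P\log^+G<\infty$, and $F$ contains a density $g$ with $P\log g>-\infty$. Let $F^n\subset F$ be such that $\operatorname{OutLim}F^n$ consists of densities. For every $\theta$, there are $r_n\to0$ and $M_n\to\infty$ for which $\omega_{F^n}(2r_n,M_n)+\tau_n\to0$.*

**Proof.** The function $\log^+(G/f^0)\le\log^+G+\log^-g+g/f^0$ is $P$-integrable. The second term of $\tau_n$ therefore tends to zero as $M\to\infty$. For fixed $M$ and $r_n=n^{-1/(2d)}$, the other terms vanish by (2) and Proposition 2.1(ii). Now let $M_n$ increase slowly enough. □

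These hypotheses hold under either of Corollaries 3.5 and 3.7 in [14], and Theorem 3.5 can then be applied to the class $F^n$ with majorant $G$. The qualitative conclusion of [14] also follows from Theorem 3.4, even for classes that contain non-densities. We record this known consequence to show that nothing has been lost.

**3.7 Corollary** (strong consistency) *Suppose that $F$ is closed, $P\log^+G<\infty$, $F^n\subset F$, $\operatorname{OutLim}F^n\subset F^0\subset F$ and $\varepsilon^n\to0$. Suppose also that*
$$\liminf_n\sup_{g\in F^n}\{P_n\log g-\pi^n(g)\}\ge\sup_{g\in F^0}P\log g\quad\text{a.s.}\tag{6}$$
*Then, almost surely, every cluster point of $\hat f^n$ maximizes $P\log f$ over $F^0$.*

**Proof.** It suffices to show that, almost surely, $\limsup_kP_{n_k}\log f^k\le P\log f$ whenever $n_k\to\infty$ and $f^k\to f$ in $F$. Fix rational $\theta$, $r$ and $M$, and let
$$B=\{\|x\|<M,\ G\le M,\ 1/M\le f^0\le M\}.$$
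By (2) and the maximal inequality, $R_n\to0$ almost surely. Theorem 3.4 and the scalar strong law give, uniformly in the choice of $f^k\in F$,
$$P_{n_k}\log f^k\le P\big[1_B\log\max\{Tf^k,\theta f^0\}\big]+\int\big((f^k_M)^{[2r]}-Tf^k\big)+P[1_{B^c}\log^+G]+o(1).$$
By (b), $\liminf Tf^k\ge f_M$ off the boundaries of the cells and of $[-M,M]^d$. By Proposition 2.1(i) and Fatou's lemma, the upper limit is at most
$$P\big[1_B\log\max\{f_M^{[r]},\theta f^0\}\big]+\int\big(f_M^{[2r]}-f_M\big)+P[1_{B^c}\log^+G].$$
This tends to $P\log f$ as $r\to0$, $\theta\to0$ and $M\to\infty$, in that order. □

Under [14, Theorem 3.4], condition (6) follows from the scalar strong law at a maximizer. The additional assumptions of [14, Theorem 3.6] guarantee it for converging constraints.

### 3.4 Exact Rates

For $d\ge3$, the bound cannot be improved at any density that obeys a gauge and has a moment.

**3.8 Theorem** (exact rate at each density) *Let $d\ge3$, let $w$ be a gauge, and suppose that $f^0\in\mathcal D(w)$ and $E\|X^1\|^p<\infty$ for some $p>0$. Then*
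$$\rho_n:=\inf_{0<r<1}\{w(r)+\Phi(nr^d)\}\to0,$$
*and the following hold.*

*(i) For every $L\ge1$, both almost surely and in expectation,*
$$\sup_{f\in\mathcal D(Lw)}\big\{H^2(f)+P_n\log(f/f^0)\big\}=O(\rho_n).$$
*In particular, $H^2(\hat f^n)=O(\rho_n)$ in both senses if $f^0\in F^n\subset\mathcal D(Lw)$ and $\varepsilon^n+\pi^n(f^0)=O(\rho_n)$.*

*(ii) There is a compact class $F$, not depending on $n$, with $f^0\in F\subset\mathcal D((8d+2)w)$, over which ML estimators exist and all satisfy*
$$0<\limsup_nH^2(\hat f^n)/\rho_n<\infty\quad\text{a.s.}$$
*If also $\Phi(t)=O(m(t))$ as $t\to\infty$, then $EH^2(\hat f^n)\asymp\rho_n$ along the whole sequence.*

**Proof.** For every $s>0$, $m(t)\le\Pr(\|X^1\|>s)+(2s)^d/t$. Hence $m(t)$ and $\Phi(t)$ are $O(t^{-2\gamma})$, where $2\gamma=p/(p+d)$, and so $\rho_n\to0$. Choose $s_n$ with $w(s_n)+\Phi(ns_n^d)\le2\rho_n$. Then $s_n\to0$ and $ns_n^d\to\infty$. Since $w(s)\ge w(1)s$, we obtain $n^{-1/d}=O(\rho_n)$.

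*Part (i).* Take $\theta=e^{-2}$ and $r=Cs_n$, with $C\ge1$ so large that $c\theta^2r^d\ge s_n^d$. By concavity, $w(2r)=O(\rho_n)$. The bound in expectation follows from Theorem 3.5(iii) and Lemma 2.2.

For the almost sure bound, let $B=\{f^0\ge n^{-2/\gamma}\}$. Since $P(f^0<1/t)\le e\,m(t)$, we have $P(B^c)=O(n^{-4})$. By the Borel–Cantelli lemma, $X^1,\dots,X^n\in B$ for all large $n$. Put
$$V_n=\sup_{f\in\mathcal D(Lw)}(P_n-P)\Big[1_B\log^+\frac{\bar f}{\theta f^0}\Big].$$
The expression is $L^1$-continuous in $\bar f$, so $V_n$ is measurable. Theorem 3.4 gives $EV_n=O(\rho_n)$. As $\mathcal D(Lw)$ is uniformly bounded, changing one observation changes $V_n$ by $O(n^{-1}\log n)$. McDiarmid's inequality and the Borel–Cantelli lemma show that eventually $V_n\le EV_n+n^{-1/3}$. This is $O(\rho_n)$ because $d\ge3$. When all observations lie in $B$, every $f\in\mathcal D(Lw)$ satisfies
$$P_n\log\frac f{f^0}\le\log\theta+P\log^+\frac{\bar f}{\theta f^0}+V_n\le-K_\theta(f)+\frac{Lw(r)}\theta+V_n.$$
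Lemma 2.2 completes the proof of (i).

*Part (ii).* Let $L=8d+2$ and
$$F=\big\{f\in\mathcal D(Lw):\ f\le(1+2H^2(f))f^0\big\}.$$
This class contains $f^0$ and has the majorant $5f^0$. By Proposition 2.1(iii), $H^2$ converges along hypo-convergent sequences in $F$. The defining inequality then passes to the limit, by (b) and the upper semicontinuity of $f^0$. So $F$ is compact, and the usc map $f\mapsto P_n\log f$ attains its maximum on $F$. Every maximizer satisfies
$$2H^2(\hat f^n)\ge P_n\log(\hat f^n/f^0)=\max_{f\in F}P_n\log(f/f^0).\tag{7}$$

First, we show that $F$ contains densities with holes. Let $r$ be so small that $w(r)\le1/2$ and $r^d\sup f^0\le w(r)/2$. Let $U$ be the union of the interiors of finitely many cells, with $u=P(U)\le w(r)$. The density $f_U=f^01_{U^c}/(1-u)$ is usc. Moreover, $H^2(f_U)=2-2\sqrt{1-u}\ge u$, and so $f_U\le(1+2u)f^0\le(1+2H^2(f_U))f^0$.

Let $U_s$ be the set of points of $U$ within distance $s$ of $U^c$. Since $(f^01_{U^c})^{[s]}\le(f^0)^{[s]}1_{U^c\cup U_s}$,
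$$\omega_{f_U}(s)\le2w(s)+2P(U_s).$$
For $s\ge r$, we have $P(U_s)\le u\le w(s)$. For $s<r$, the set $U_s$ occupies at most a fraction $2ds/r$ of each cell. By concavity of $w$,
$$P(U_s)\le\frac{2ds}r\int_U\overline{f^0}\le\frac{2ds}r\,(u+w(r))\le4d\,w(s).$$
Thus $f_U\in F$.

Second, we fit holes into the gaps of the sample. Let $p_i=P(I_i)$, and let $W$ be the total probability of the cells that contain no observation. Let $\tilde f$ be the cellwise average of $f^0$. Then $\int|\tilde f-f^0|=2\int(\tilde f-f^0)^+\le2w(r)$. The map $z\mapsto ze^{-tz}$ is 1-Lipschitz on $[0,\infty)$, so
$$EW=\sum_ip_i(1-p_i)^n\ge\int\tilde fe^{-2nr^d\tilde f}\ge m(2nr^d)-2w(r).$$
The events that distinct cells are empty are negatively correlated. Hence $\operatorname{Var}W\le r^d\sup f^0\cdot EW$. Suppose that
$$m(2nr^d)\ge4w(r).\tag{8}$$
Chebyshev's inequality gives $\Pr(W\le w(r))\le2r^d\sup f^0/w(r)$, which tends to zero with $r$. When $W>w(r)$, finitely many empty cells form a set $U$ with $w(r)/2\le u\le w(r)$. Then $P_n\log(f_U/f^0)=-\log(1-u)\ge u$, and (7) gives $H^2(\hat f^n)\ge w(r)/4$.

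Third, we choose the scale. Since $t^\gamma m(t)\to0$, there are arbitrarily large $t$ at which $s^\gamma m(s)\le t^\gamma m(t)$ for all $s\ge t$. At such $t$, we have $\Phi(t)\le\Gamma m(t)$ with $\Gamma=1/\gamma$. Define $r$ by $4w(r)=m(t)$, and let $n=\lfloor t/(2r^d)\rfloor$. Then (8) holds and $n(2r)^d\ge t$. Therefore,
$$\rho_n\le w(2r)+\Phi(t)\le(2+4\Gamma)w(r).$$
Along these $n$, $H^2(\hat f^n)\ge\rho_n/(8+16\Gamma)$ with probability tending to one, and hence infinitely often almost surely.

If $\Phi=O(m)$, every large $t$ can be used with a fixed $\Gamma$. Every large $n$ then occurs, because $t/(2r^d)$ is continuous in $t$ and tends to infinity. The upper bounds come from (i). □

The class in (ii) satisfies the hypotheses of [14, Corollary 3.5], so the theorem determines how slow that consistency can be. Part (i) also makes explicit the unspecified tolerance in [14, Theorem 3.4(ii)]. In the present setting, and without penalty, $f^0$ is eventually $\varepsilon^n$-optimal as soon as $\varepsilon^n/\rho_n\to\infty$.

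The next result shows that the three forms of $\psi$ reflect real differences between dimensions.

**3.9 Theorem** (three regimes) *Let $f^0$ be uniform on $[0,1]^d$, and let*
$$\delta_n=n^{-1/2}\ \ (d=1),\qquad\delta_n=n^{-1/2}(\log n)^{3/4}\ \ (d=2),\qquad\delta_n=(n^{-1}\log n)^{1/d}\ \ (d\ge3).$$
*Fix $w(r)=Lr$ with $L$ sufficiently large, and fix $\theta$ sufficiently small, both thresholds depending only on $d$. Then, as $n\to\infty$,*
$$\sup\Big\{EK_\theta(\hat f^n)-\inf_FK\Big\}\asymp\delta_n.$$
*The supremum is over compact $F\subset\mathcal D(w)$ with $\inf_FK<\infty$, and over ML estimators on $F$.*

**Proof.** Here $\Phi=\varphi$. The upper bound follows from Theorem 3.5(iii), with $r$ a large multiple of $\delta_n$. For $d\ge3$, the lower bound follows from Theorem 3.8(ii) and Lemma 2.2, since $m(t)=e^{-t}$.

For $d\le2$, we use misspecified classes that depend on $n$. Call $U\subset[0,1]^d$ an *upper set* if $1_U$ is nondecreasing on the cube in each coordinate. For closed upper sets $U$ and $b\ge0$, let $f_{U,b}$ be the density on the cube proportional to $\exp(1_U(x)+bx_1)$. The value $K(f_{U,b})$ is continuous in $b$, is at most one at $b=0$, and differs by at most one from $K(f_{\emptyset,b})$, which tends to infinity with $b$. So there are an absolute constant $b_0$ and numbers $b_U\le b_0$ such that $f_U:=f_{U,b_U}$ has $K(f_U)=2$.

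We claim that, for large $n$, some finite family $\mathcal U$ of closed upper sets satisfies
$$E\max_{U\in\mathcal U}(P_n-P)\log f_U\ge2\eta,\qquad\text{where }\eta=c\delta_n.\tag{9}$$
For $d=1$, take $\mathcal U=\{\emptyset,[1/2,1]\}$ and use the central limit theorem.

For $d=2$, we use the following theorem [12, 17]. Take two independent uniform samples of size $n$ in the unit square, and match points of the first to points of the second lying above them and to their right. The expected number of points left over by a maximum matching is at least $c\sqrt n(\log n)^{3/4}$.

By Hall's theorem, the number of unmatched points of the first sample is $n\sup_U(P_n-P_n')(U)$, where $P_n'$ is the second empirical measure. Complementation and reflection show that $\sup_U(P_n-P)(U)$ and $\sup_U(P-P'_n)(U)$ have the same law. Thus $E\sup_U(P_n-P)(U)\ge c\delta_n$. By monotone convergence, half of this bound is retained by the upper sets that are unions of closed squares of a fine dyadic grid. The terms $b_Ux_1$ contribute at most $b_0n^{-1/2}$, and (9) follows.

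Choose $g=f_{\emptyset,b}$ with $b\le b_0$ and $K(g)=2-\eta$. Let $F=\{g\}\cup\{f_U:U\in\mathcal U\}$. Its members are monotone on the cube and lie there between $e^{-1-b_0}$ and $e^{1+b_0}$. Hence $K_\theta=K$ on $F$ for small $\theta$, and $F\subset\mathcal D(w)$ for large $L$ by Proposition 4.1 below.

The variable $V=\max_U(P_n-P)\log(f_U/g)$ has mean at least $2\eta$. By the Efron–Stein inequality, its variance is at most $C/n\le C\eta^2$. Cantelli's inequality gives $\Pr(V>\eta)\ge c$. On that event, some $f_U$ has larger likelihood than $g$, so $K(\hat f^n)=\inf_FK+\eta$. □

## 4 Applications

Adding constraints can only decrease the modulus. It therefore suffices to bound the modulus for one of the restrictions in force. The others, such as conditions on modes or moments, need no separate analysis.

### 4.1 Shape Restrictions

**4.1 Proposition** (moduli) *Suppose that $f\in\mathcal F$ vanishes outside $[0,1]^d$ and $f\le M$, and let $r<1$.*

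*(i) If $f$ has convex superlevel sets, or is nondecreasing on the cube in every coordinate, then $\omega_f(r)\le2d\,3^{d-1}Mr$.*

*(ii) If $|f(x)-f(z)|\le\kappa\|x-z\|^\alpha$ on the cube, then $\omega_f(r)\le\kappa r^\alpha+3^dMr$.*

**Proof.** For (i), note that $\{f^{[r]}\ge y\}=\{f\ge y\}+[-r,r]^d$. Perform this enlargement one coordinate at a time. At each stage the set is convex, or is an upper set of a box, and lies in $[-1,2]^d$. It meets each axis-parallel line in an interval, so each stage adds volume at most $2r3^{d-1}$. Now integrate over $y\in(0,M]$.

For (ii), $f^{[r]}-f\le\kappa r^\alpha$ on the cube. Outside the cube, $f^{[r]}$ is positive on a set of volume at most $3^dr$. □

The modulus is translation invariant and convex in $f$. These bounds therefore extend to finite mixtures with any number of components.

### 4.2 Compact Support

On a bounded domain, the worst case of our bound over $f^0$ is optimal among all estimators.

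**4.2 Proposition** (minimax rate) *Let $d\ge1$, $n\ge2$, and let $w$ be a gauge with $w(1)=1$. Define $r_n$ by $nr_n^dw(r_n)=1$. Let $F^*$ consist of the members of $\mathcal D(Lw)$ that vanish outside $[-1,1]^d$, where $L\ge1$.*

*(i) If $f^0\in F\subset F^*$, then every ML estimator over $F$ has $EH^2(\hat f^n)\le CLw(r_n)$.*

*(ii) If $L$ exceeds a constant depending on $d$, then every estimator has $EH^2\ge w(r_n)/32$ at some $f^0\in F^*$.*

**Proof.** Part (i) follows from Theorem 3.5(iii) with $r=r_n/2$ and $\theta=e^{-2}$, together with (2) and Lemma 2.2.

For (ii), let $r=1/(2\lceil1/r_n\rceil)$ and $a=w(r)$. Then $a\ge w(r_n)/4$ and $nar^d\le1/2$. Group the cells of $[0,1)^d$ into pairs, and choose one cell from each pair independently and uniformly. Let $U$ be the closure of the union of the chosen cells, and set
$$f^0=(1-a/2)1_{[-1,0]^d}+a1_U.$$
Then $\omega_{f^0}(s)\le Cs+Ca\min\{1,s/r\}\le Cw(s)$, so $f^0\in F^*$. A given pair contains no observation with probability at least $1/2$. On that event, the data carry no information on which of its cells was chosen, and the average loss on the pair is at least $ar^d/2$. Summing over the $r^{-d}/2$ pairs gives average risk at least $a/8$. □

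For $w(r)=r^\alpha$ with $0<\alpha\le1$, the rate is $n^{-\alpha/(\alpha+d)}$. This exponent is classical for Hölder classes [1], and upper bounds close to (i) can be obtained by bracketing at a single scale [22]. The dependence on $f^0$ in Theorem 3.8 is finer, as we illustrate next.

### 4.3 Tails of the Actual Density

Suppose that the assumptions of Theorem 3.8 hold with $w(r)$ proportional to $r^\alpha$. Balancing the two terms of $\rho_n$ gives the following rates.

| Actual density | $m(t)$ | $\rho_n$ |
|---|---|---|
| bounded away from zero on $\{f^0>0\}$ | $e^{-\Theta(t)}$ | $(n^{-1}\log n)^{\alpha/d}$ |
| $P(f^0\le s)\asymp s^\nu$ as $s\to0$, with $\nu>0$ | $\asymp t^{-\nu}$ | $n^{-\alpha\nu/(\alpha+d\nu)}$ |
| nondegenerate normal | $\asymp t^{-1}(\log t)^{d/2-1}$ | $\big(n^{-1}(\log n)^{d/2-1}\big)^{\alpha/(\alpha+d)}$ |

In each case $\Phi=O(m)$. The class in Theorem 3.8(ii) therefore attains the stated order in expectation along the whole sequence, logarithms included.

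### 4.4 Lipschitz Continuity and the Hypo-Distance

Consider densities on $[0,1]^d$ with a common Lipschitz constant, as in [14, Sections 4.4–4.7], and suppose that the class contains $f^0$. The class is uniformly bounded. If $s=\sup|f-f^0|$, then $|f-f^0|\ge s/2$ on a set of volume at least a constant times $s^d$. Thus $s^{d+2}=O(H^2(f))$ uniformly over the class.

The hypo-distance between $f$ and $f^0$ is at most $s$. By Propositions 4.1 and 4.2, the expected hypo-distance from an ML estimator to $f^0$ is $O(n^{-1/((d+1)(d+2))})$, regardless of the other constraints. We do not claim that this last rate is sharp.

## A Proofs

**Proof of Proposition 2.1.** For (i), let $z^k$ maximize $f^k_M$ over the closed ball of radius $s$ about $x$. Pass to a convergent subsequence, and use (a) and the closedness of $[-M,M]^d$. The second claim follows from upper semicontinuity.

For (ii), take any $f^n\in F^n$ and any subsequence with a limit $f$, which is then a density. By (i) and Fatou's lemma, along this subsequence
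$$\limsup\int(f^n_M)^{[r_n]}\le\int f_M^{[s]}\quad\text{for every }s>0.$$
The right side decreases to $\int f_M\le1$ as $s\downarrow0$. Compactness of $\mathcal F$ gives the claim.

For (iii), (b) gives $\liminf(f^k)^{[s]}\ge f^{[r]}$ for $r<s<1$. Fatou's lemma and the continuity of $w$ yield $\int f^{[r]}\le1+w(r)$, and hence $\int f\le1$. By (a) and dominated convergence, $\int(f^k-f)^+\to0$. The identity
$$\int|f^k-f|=2\int(f^k-f)^+-\Big(1-\int f\Big)$$
now shows that $\int f=1$ and $\int|f^k-f|\to0$. □

**Proof of Lemma 3.1.** We use a reflected random walk on each line parallel to the first axis. Set $s_i=0$ to the left of all nonzero variables. Recursively, let $s_i$ be the point of $[-b,b]$ nearest to $s_{i-1}+\xi_i$, and let $o_i=s_{i-1}+\xi_i-s_i$. Then
$$(s_{i-1}+\xi_i)^2\ge s_i^2+2b|o_i|.$$
Since $s_{i-1}$ and $\xi_i$ are independent, taking expectations and summing gives $2b\sum E|o_i|\le\sum E\xi_i^2$.

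On a maximal run of $A$ within the line, the increments $s_i-s_{i-1}$ sum to at most $2b$, and the run contributes two boundary edges. Hence $\xi(A)\le b\operatorname{per}A+\sum_i|o_i|$ for every $A$, which proves the claim. □

**Proof of Lemma 3.2.** For a lattice cube $Q$ of side $q$, let $e_Q$ be the number of boundary edges of $A$ with both ends in $Q$. Join each ordered pair of points of $Q$ by the path that changes one coordinate at a time, in a fixed order. Each edge lies on at most $q^{d+1}$ such paths. Therefore,
$$|A\cap Q|\,|Q\setminus A|\le q^{d+1}e_Q.\tag{10}$$

For (i), note that $|A_J|\le\ell^d/2$, so (10) gives $|A_J|\le2\ell e_J$. Every boundary edge of $A_J$ that leaves $J$ is at an end of an axis-parallel row of $J$ that meets $A_J$. Such a row either contains one of the $e_J$ internal boundary edges or lies wholly in $A_J$. Thus,
$$\operatorname{per}A_J\le e_J+2(e_J+d|A_J|/\ell)\le(4d+3)e_J.$$
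The claim follows from $\sum_Je_J\le\operatorname{per}A$ and $\operatorname{per}A^*\le\operatorname{per}A+\sum_J\operatorname{per}A_J$.

For (ii), first let $d\ge3$. Set $Y=0$ outside $J$, and let $\Pi_k$ denote averaging over the dyadic cubes of side $2^k$. Then
$$Y(A)=\sum_{k\ge0}\big\langle\Pi_kY,(\Pi_k-\Pi_{k+1})1_A\big\rangle.$$
Summing (10) over the cubes $Q$ of side $2^{k+1}$ gives
$$\|(\Pi_k-\Pi_{k+1})1_A\|_1\le\|1_A-\Pi_{k+1}1_A\|_1=\sum_Q\frac{2|A\cap Q||Q\setminus A|}{|Q|}\le2^{k+2}\operatorname{per}A.$$
The field $\Pi_kY$ is nonzero on at most $\ell^d$ dyadic cubes, and on each it is a centered normal variable with variance at most $2^{-kd}$. Hence $E\sup|\Pi_kY|\le2^{-kd/2}\sqrt{2\log(2\ell^d)}$. The series $\sum_k2^{k(1-d/2)}$ converges, which proves (ii) for $d\ge3$.

For $d=2$, we use [4, Theorem 1.6], whose upper bound goes back to [10, 19]. It states that the maximum $S_\ell$ of $Y(A)/\operatorname{per}A$, over connected sets $A\subset[-\ell,\ell]^2\cap\mathbb Z^2$ containing the origin, satisfies $ES_\ell\le C(\log\ell)^{3/4}$ for $\ell\ge3$.

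Perimeters add over connected components, so the maximum in (ii) is attained at a connected set. It is therefore at most the largest of $2\ell^2$ variables distributed as $S_\ell$, one for each sign and each point of $J$. Each is a 1-Lipschitz function of $Y$, because $|A|\le(\operatorname{per}A)^2$. By Gaussian concentration, their maximum has expectation at most $C(\log\ell)^{3/4}+\sqrt{2\log(2\ell^2)}$. □
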